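# The best oracle factor for the segmentation of discrete sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distribution of $n$ independent letters is to be estimated, in quadratic risk, as well as by the ideal partition up to a factor. We determine the smallest possible factor. Suppose that no letter has probability above $1-\delta$ and that the change-points lie on a regular grid of mesh $w$. For $n$ large, $0\le\delta\le1/8$, $w\le\sqrt n$ and $w\ne2$, its order is
$$\frac{\log n}{\eta\log(1/\eta)},\qquad \eta=\min\{1/8,\ \max(\delta,n^{-1/w})\},$$
uniformly in the size of the alphabet. In contrast, when $\delta\ge n^{-1/4}$, least squares with any deterministic penalty has a factor of order at least $(\log n)/\delta$. For $w=1$, a fixed alphabet and a fixed $\delta\in(0,1/2)$, we also find the exact asymptotic constant.

**Keywords:** Change-points – Model selection – Oracle inequality – Lower bounds

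## 1 Introduction

A DNA sequence is often summarized by cutting it into segments and reporting the frequencies of the letters in each. Let $Y_1,\dots,Y_n$ be independent with values in $\{1,\dots,r\}$, and let $s(t,i)=P(Y_t=i)$. A partition $m$ of $\{1,\dots,n\}$ into intervals gives the estimator $\hat s_m$ made of the empirical frequencies on its segments. The risk of an estimator is $R(s,\hat s)=\mathbb E_s\|s-\hat s\|^2$, with the Euclidean norm of $\mathbb R^{nr}$.

Following Birgé and Massart [6], Lebarbier and Nédélec [14] select a partition by penalized least squares. For an exhaustive collection and $s\ge\rho$, their estimator satisfies
$$R(s,\tilde s)\le C\,\frac{\log n}{\rho}\,\min_m R(s,\hat s_m)+C'(r-1)^2.\tag{1.1}$$
They expect the logarithm to be necessary, by analogy with the Gaussian case. The factor $1/\rho$ has a different source: the variance paid by the ideal partition depends on $s$, and it is small wherever one letter dominates.

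Durot, Lebarbier and Tocquet [10] remove $r$ from the penalty. Their bound gives the factor $C(\log n)/\delta$ under the weaker assumption $s\le1-\delta$. Akakpo [1] obtains $C/\delta$ for dyadic partitions, and Cleynen and Lebarbier [7] treat exponential families. The lower bounds of Donoho and Johnstone [9], Gao, Han and Zhang [12] and Verzelen et al. [18] concern Gaussian noise of constant variance. Those of Li, Yi and Neykov [15] cover Bernoulli variables, with constants that depend on the distance to $0$ and $1$. For unequal variances, Arlot [3] shows that penalties depending only on the dimension lose a constant factor; see also [4]. Reynaud-Bouret and Rivoirard [17] match a variance-dependent wavelet oracle for Poisson data, up to a logarithm and a remainder. To our knowledge, the best factor in (1.1) has not been determined.

We show that $(\log n)/\delta$ cannot be improved by any deterministic penalty, at least for $n^{-1/4}\le\delta\le1/8$, but that other estimators do better. The gain depends on the mesh of the grid. Without a grid it is $\log(1/\delta)$. On the grids of mesh $\log^2n$ used in [14] it is the whole factor $1/\delta$, and no assumption on $s$ is needed.

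Section 2 states the results and Section 3 recalls some inequalities. The lower bounds are proved in Section 4 and the upper bounds in Section 5.

## 2 The oracle factor

### 2.1 Collections of partitions and classes of distributions

Let $w$ divide $n$, and cut $\{1,\dots,n\}$ into consecutive *blocks* of length $w$. Let $\mathcal M_w$ be the collection of partitions whose segments are unions of blocks. Thus $\mathcal M_1$ contains all partitions into intervals. With $\rho=\delta/(r-1)$, put
$$\mathcal P_\delta=\{s:\ s\le1-\delta\},\qquad \mathcal P^+_\delta=\{s:\ s\ge\rho\}\subset\mathcal P_\delta .$$
These are the classes of [10] and [14]. They coincide for $r=2$, and they contain every $s$ for $\delta=0$.

**Definition 2.1.** The *best oracle factor* $\Lambda_w(\mathcal P)$ is the infimum of the numbers $\Lambda$ for which some estimator $\hat s$ satisfies
$$R(s,\hat s)\le\Lambda\min_{m\in\mathcal M_w}R(s,\hat s_m)\qquad\text{for all }s\in\mathcal P .$$

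### 2.2 The risk on a given partition

Write $s_t=s(t,\cdot)$, and let $X_t\in\mathbb R^r$ be the indicator vector of $Y_t$. The Euclidean norm of $\mathbb R^r$ is $|\cdot|$, and $v(p)=1-|p|^2$. Let $\Pi_m$ denote averaging over the segments of $m$, so that $\hat s_m=\Pi_mX$. If $\bar s_J$ is the mean of $s$ on $J$ and $B_J=\sum_{t\in J}|s_t-\bar s_J|^2$, then
$$R(s,\hat s_m)=\sum_{J\in m}\Big[B_J+\frac1{|J|}\sum_{t\in J}v(s_t)\Big]\ \ge\ \sum_{J\in m}\Big[\frac{B_J}2+v(\bar s_J)\Big].\tag{2.1}$$
Indeed, the mean of $v(s_t)$ on $J$ is $v(\bar s_J)-B_J/|J|$, and $B_J=0$ when $|J|=1$.

### 2.3 Main results

Set
$$\eta=\min\{1/8,\ \max(\delta,n^{-1/w})\},\qquad\psi=\frac{\log n}{\eta\log(1/\eta)} .$$
In the next two theorems, $n_0$, $c$ and $C$ are positive absolute constants.

**Theorem 2.2.** *Let $n\ge n_0$, $r\ge2$, $0\le\delta\le1/8$, $w\le\sqrt n$ and $w\neq2$. Then*
$$c\,\psi\le\Lambda_w(\mathcal P_\delta^+)\le\Lambda_w(\mathcal P_\delta)\le C\psi .$$
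*The upper bound also holds for an irregular grid whose blocks have length at least $w$.*

**Theorem 2.3.** *Let $n\ge n_0$, $r\ge2$, $n^{-1/4}\le\delta\le1/8$ and $w\le\sqrt n$. Take any collection of partitions and any deterministic real function $\mathrm{pen}$ on it, both of which may depend on $n,r,\delta,w$. Let $\hat m$ minimize $\|X-\hat s_m\|^2+\mathrm{pen}(m)$. Then some $s\in\mathcal P^+_\delta$ satisfies*
$$R(s,\hat s_{\hat m})\ \ge\ c\,\frac{\log n}{\delta}\min_{m\in\mathcal M_w}R(s,\hat s_m)+n^{1/4}.$$

The term $n^{1/4}$ shows that allowing a bounded remainder, as in (1.1), does not help.

**Theorem 2.4.** *For fixed $r\ge2$ and $\delta\in(0,1/2)$,*
$$\lim_{n\to\infty}\frac{\Lambda_1(\mathcal P_\delta)}{\log n}=\chi(\delta):=\frac{1-2\delta}{2\delta(1-\delta)\log\frac{1-\delta}{\delta}} .$$

### 2.4 Choice of the grid

Theorem 2.2 says that a minimal segment length $w$ acts like the assumption $s\le1-n^{-1/w}$. Three cases are worth recording.

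- **All partitions.** For $w=1$ and $1/n\le\delta\le1/8$, the factor has order $\log n/(\delta\log(1/\delta))$. For smaller $\delta$ it has order $n$.
- **Short blocks.** For $\delta=0$ and $3\le w\le\log n$, it has order $w\,n^{1/w}$.
- **Long blocks.** For $\log n\le w\le\sqrt n$, it has order $\log n$, and one estimator achieves this for every $s$. At $\delta=n^{-1/4}$, penalized least squares is worse by a factor of order at least $n^{1/4}$.

**Remark 1.** The mesh $w=2$ is a true exception. Take a block $\{t_0,t_0+1\}$ in the middle of the sequence and use two letters. Let the probability of the second letter be $0$ before the block and $1$ after it. On the block, let it be $(0,1/n)$ for $s$ and $(1-1/n,1)$ for $s'$. Both ideal risks are $O(n^{-2})$. The word that changes letter just after $t_0$ has probability $1/n$ under both laws, and $\|s-s'\|\ge1$. Every estimator therefore has risk at least $1/(4n)$ at $s$ or at $s'$. So $\Lambda_2(\mathcal P_0)$ is at least of order $n$, whereas $\psi=2\sqrt n$.

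## 3 Glossary

The notation $\lesssim$ hides an absolute constant.

### 3.1 Concentration inequalities

Let $S$ be a sum of independent Bernoulli variables, and let $V>0$ satisfy $V\ge\operatorname{Var}S$. Bennett's inequality implies
$$P(|S-\mathbb ES|\ge x)\le2\exp\Big(-\frac x2\log\big(1+\frac xV\big)\Big).\tag{3.1}$$
For a deterministic $z\in\mathbb R^{nr}$ and $x>0$, Hoeffding's inequality gives
$$P\big(\langle X-s,z\rangle>x\|z\|\big)\le e^{-x^2}.\tag{3.2}$$

### 3.2 A bound for Kullback-Leibler information

For $0<d<1/2$, let $\kappa(d)=2(1-2d)/\log\frac{1-d}d$. Put $\kappa(0)=0$, and $\kappa(d)=1$ for $d\ge1/2$. This function is continuous and nondecreasing. Ordentlich and Weinberger [16] prove the following dual form of an inequality of Kearns and Saul [13]. For Bernoulli parameters $a\in[0,1]$ and $b\in(0,1)$,
$$2(a-b)^2\le\kappa\big(b\wedge(1-b)\big)\,\mathrm{KL}(a,b).\tag{3.3}$$
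For a probability vector $q$, write $\kappa_q=\kappa(1-\max_iq_i)$.

**Lemma 3.1.** *Let $p,q$ be probability vectors.*

1. *If $\mathrm{KL}(p,q)<\infty$, then $|p-q|^2\le\kappa_q\,\mathrm{KL}(p,q)$.*
2. *If $p,q\le1-\delta$ with $0<\delta<1/2$, then $\kappa_q\le\chi(\delta)\,(v(p)+v(q))$.*

*Proof.* With $A=\{i:p_i>q_i\}$ we have $|p-q|^2\le2(p(A)-q(A))^2$. Also $q(A)\wedge q(A^c)\le1-\max q_i$. Part 1 follows from (3.3) and data processing.

Let $\omega(d)=2d(1-d)$. If $1-2d=\tanh y$, then $\kappa(d)/\sqrt{\omega(d)}=\sqrt2\sinh(y)/y$, which decreases in $d$. Take $d=(1-\max q_i)\wedge\frac12\ge\delta$. Then
$$\kappa_q\le\kappa(\delta)\sqrt{\frac{\omega(d)}{\omega(\delta)}}\le\frac{\kappa(\delta)}{2\omega(\delta)}\big(\omega(\delta)+\omega(d)\big).$$
Finally $\kappa(\delta)/(2\omega(\delta))=\chi(\delta)$, $v(p)\ge\omega(\delta)$ and $v(q)\ge\omega(d)$. □

## 4 Proofs of the lower bounds

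### 4.1 Hidden segments

We adapt the classical hidden-spike construction of sparse estimation (see [9]). Let $p,q$ be probability vectors with the same support, let $\ell$ be a multiple of $w$, and suppose that $kM\ell\le n$. Cut the first $kM\ell$ positions into $k$ groups of $M$ intervals of length $\ell$.

For $\theta\in\{1,\dots,M\}^k$, let $s^\theta$ equal $p$ on interval number $\theta_j$ of group $j$, for each $j$, and $q$ elsewhere. By (2.1),
$$\min_{m\in\mathcal M_w}R(s^\theta,\hat s_m)\le(2k+1)\max(v(p),v(q)).\tag{4.1}$$

**Lemma 4.1.** *Let $L$ be the likelihood ratio of $p^{\otimes\ell}$ to $q^{\otimes\ell}$, evaluated at a sample from $p^{\otimes\ell}$. For every estimator and every $T\in(0,\infty]$,*
$$\max_\theta R(s^\theta,\hat s)\ge k\ell|p-q|^2\Big(1-P(L>T)-2\sqrt{\mathbb E[L\mathbb 1_{L\le T}]/M}\Big).$$

*Proof.* Take $\theta$ uniform. The groups are independent, so we may assume $k=1$. If $\pi$ is the posterior law of $\theta$, the Bayes risk is
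$$\ell|p-q|^2\,\mathbb E\sum_j\pi_j(1-\pi_j)=\ell|p-q|^2(1-\mathbb E\pi_\theta).$$
Here $\pi_j=L_j/(M\bar L)$, where $L_j$ is the likelihood ratio on interval $j$ and $\bar L$ is the mean of the $L_j$. Since $\bar L$ is the density of the data with respect to $q^{\otimes n}$, we have $P(\bar L<z)\le z$. Therefore
$$\mathbb E\pi_\theta\le P(L>T)+z+\frac{\mathbb E[L\mathbb 1_{L\le T}]}{Mz}.$$
It remains to optimize in $z$. □

### 4.2 Lower bounds in Theorems 2.2 and 2.4

For Theorem 2.2, take $k=1$, $M=\lfloor n/\ell\rfloor$ and $T=\infty$. Let $q=(q_1,q_2,\rho,\dots,\rho)$, and obtain $p$ by exchanging the first two coordinates.

Suppose first that $\eta\le1/256$. Then $\log n/\log(1/\eta)\ge w$. Let $\ell$ be the largest multiple of $w$ not exceeding this ratio, and take $q_2=32\eta$. We have $q_1\ge1-33\eta$, so $|p-q|^2\ge1/2$ and $v(p)=v(q)\le66\eta$. Moreover
$$\frac LM\le\frac{2\ell}n(32\eta)^{-\ell}\le2\ell\,32^{-\ell}\le\frac1{16}.$$
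The maximal risk is thus at least $\ell/4$, and the ideal risk is at most $198\eta$. Their ratio is $\gtrsim\psi$.

Suppose next that $\eta>1/256$, so that $\psi\lesssim\log n$. Let $\ell\le2\sqrt n$ be the smallest multiple of $w$ that is at least $\log n$. Take $q_1-q_2=\frac18\sqrt{(\log n)/\ell}$. Then $q_1,q_2\ge3/8$ and
$$\mathbb EL=\big(1+(q_1-q_2)^2(q_1^{-1}+q_2^{-1})\big)^\ell\le n^{1/12}\le M/16$$
for $n\ge n_0$. The maximal risk is at least $(\log n)/64$, and the ideal risk is at most $3$.

For Theorem 2.4, fix $k$ and $\varepsilon\in(0,1)$. Take $q=(1-\delta,\delta,0,\dots,0)$, $p=(\delta,1-\delta,0,\dots,0)$, and
$$\ell=\Big\lfloor\frac{(1-\varepsilon)\log n}{\mathrm{KL}(p,q)}\Big\rfloor,\qquad M=\Big\lfloor\frac n{k\ell}\Big\rfloor,\qquad T=n^{1-\varepsilon/2}.$$
The law of large numbers gives $P(L>T)\to0$, and $T/M\to0$. Since $|p-q|^2/\mathrm{KL}(p,q)=\kappa(\delta)$,
$$\liminf_n\frac{\Lambda_1(\mathcal P_\delta)}{\log n}\ge\frac{k(1-\varepsilon)\kappa(\delta)}{(2k+1)\,2\delta(1-\delta)} .$$
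Let $k\to\infty$ and $\varepsilon\to0$. □

### 4.3 Proof of Theorem 2.3

We show that a penalty small enough to find weak segments where the variance is low must overfit where the variance is high. Suppose that the conclusion fails for every $s\in\mathcal P_\delta^+$. Subtracting a constant, assume that $\min\mathrm{pen}=0$. For any constant sequence $q$, the selected partition maximizes
$$\|\hat s_m-q\|^2-\mathrm{pen}(m).\tag{4.2}$$

Use the construction of Section 4.1 with $k=\lfloor n^{0.3}\rfloor$, $M=\lfloor n^{0.1}/2\rfloor$ and $\ell\in[n^{0.6},2n^{0.6}]$. Take
$$q=(1-\delta,\rho,\dots,\rho),\qquad p=q+a(-1,1,0,\dots,0),\qquad2\ell a^2=\frac{\log n}{800}.$$
For $n\ge n_0$ we have $a\le\delta$, so $s^\theta\in\mathcal P_\delta^+$ and $v(p),v(q)\le4\delta$. Put $g_\theta=s^\theta-q$ and $G^2=\|g_\theta\|^2=k(\log n)/800$.

*Some partitions have a small penalty.* By (4.1), the risk at $s^\theta$ is at most $12ck\log n+n^{1/4}$. This is at most $G^2/16$ if $c$ is small and $n_0$ is large. Hence some realization of the data has loss at most $G^2/16$. For this realization, let $m_\theta$ be the selected partition and let $z_\theta=\hat s_{m_\theta}-q$. These objects are now deterministic, and $z_\theta$ is constant on the segments of $m_\theta$. The maximum in (4.2) is nonnegative, so
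$$\|z_\theta-g_\theta\|\le G/4,\qquad\mathrm{pen}(m_\theta)\le\|z_\theta\|^2\le\tfrac{25}{16}G^2\le\frac{k\log n}{400}.$$

*These partitions overfit.* Now let $s$ be constant and equal to $(u,u,\rho,\dots,\rho)$, and put $\xi=X-s$. The variables $\xi(t,2)-\xi(t,1)$ are centered and bounded by $1$, with variance $2u\ge7/8$. By the Berry–Esseen theorem, their sum over $\ell$ positions exceeds $\sqrt{\ell\log M}$ with probability at least $M^{-2/3}$ when $n\ge n_0$. With probability at least $1-k\exp(-M^{1/3})$, every group contains such an interval. Some $\theta$ then satisfies
$$\langle\xi,g_\theta\rangle\ge ka\sqrt{\ell\log M}=G\sqrt{k(\log M)/2}.$$
By (3.2), with probability at least $1-M^{-k}$, all $\theta$ satisfy $\langle\xi,g_\theta-z_\theta\rangle\le G\sqrt{k(\log M)/8}$. When both events occur, there is a $\theta$ with
$$\|\Pi_{m_\theta}\xi\|^2\ge\frac{\langle\xi,z_\theta\rangle^2}{\|z_\theta\|^2}\ge\frac2{25}k\log M\ge\frac{k\log n}{200}.$$
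Applying (4.2) with the constant sequence $s$ gives
$$\|\hat s_{\hat m}-s\|^2\ge\|\Pi_{m_\theta}\xi\|^2-\mathrm{pen}(m_\theta)\ge\frac{k\log n}{400}.$$
The risk at $s$ is therefore at least $k(\log n)/800$. But the ideal risk is at most $1$, so our assumption bounds this risk by $n^{1/4}(1+c\log n)$. This is a contradiction for $n\ge n_0$. □

## 5 Proofs of the upper bounds

### 5.1 Upper bound in Theorem 2.2

As in [8, 11], the estimator is the simplest element of a multiscale confidence region. Here simplicity is measured mainly by the ideal risk. The region also uses counts of pairs of letters, which distinguish a noisy segment from a succession of nearly deterministic ones.

#### 5.1.1 Reductions

If $w=1$ and $\delta<1/n$, then $\psi=n$, and the estimator $X$ suffices by (2.1). If $\delta\ge n^{-1/w}$, replacing $w$ by $1$ leaves $\psi$ unchanged and can only decrease the ideal risk. Otherwise we may replace $\delta$ by $0$. Two cases remain:

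- **(A)** $w=1$ and $\eta=\delta\ge1/n$;
- **(B)** all blocks have length at least $w\ge3$, $\delta=0$, and $\eta=\min(1/8,n^{-1/w})$.

Put $c_0=1/32$. In both cases $1/n\le\eta\le1/8$, and
$$\psi\ge\max(\log n,1/\eta),\qquad\frac{\log n}{\log(1/D)}\lesssim\psi D\quad\text{for }c_0\eta\le D\le\tfrac12.\tag{5.1}$$

The risks are sums over letters. We may therefore estimate each coordinate separately and project the result onto the simplex. For the rest of Section 5.1, we observe independent Bernoulli variables $y_t$ with means $s_t\in[0,1-\delta]$.

Let $d(a)=a\wedge(1-a)$. A *candidate* is a pair $(u,m)$ with $u\in[0,1-\delta]^n$ and $m$ a partition on the grid. Write $f=\Pi_mu$, let $a_J$ be the value of $f$ on $J\in m$, and put $d_J=d(a_J)$. Define
$$O(u,m)=\|u-f\|^2+\sum_{J\in m}d_J .$$
As in (2.1), the risk of $\Pi_my$ is at least $O(s,m)/2$. It suffices to construct an estimator with risk $\lesssim\psi\,O(s,m)$ for every $m$.

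#### 5.1.2 The confidence region

Fix disjoint *pairs* of adjacent positions. In case (A), take the pairs $\{2j-1,2j\}$. In case (B), take as many as fit inside each block, so that their number is at least a third of the length of the block.

To each interval $I$ attach four statistics. The first is $\sum_{t\in I}y_t$. The others are the numbers $S_I^{(z)}$ of pairs contained in $I$ whose two observations sum to $z$, for $z=0,1,2$. Let $\lambda=12\log n$, and let $\Omega_u$ be the set of $y$ for which each of these statistics $S$ satisfies
$$|S-\mathbb E_uS|\,\log\Big(1+\frac{|S-\mathbb E_uS|}{\operatorname{Var}_uS+1/n}\Big)\le\lambda .$$

**Lemma 5.1.** *For every $m$, $nP_s(\Omega_s^c)\le8\,O(s,m)$.*

*Proof.* Let $\nu=\sum_td(s_t)$. Concavity of $d$ gives $O(s,m)\ge\nu/n$. By (3.1), $P_s(\Omega_s^c)\le8n^{-4}$, which suffices if $\nu\ge n^{-2}$.

Suppose that $\nu<n^{-2}$. With probability at least $1-\nu^2$, at most one $y_t$ differs from the integer nearest to $s_t$. Every statistic is then within $2$ of its mean, and $\Omega_s$ holds because $2\log(1+2n)\le\lambda$. Thus $nP_s(\Omega_s^c)\le n\nu^2\le\nu/n$. □

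#### 5.1.3 Comparison of two candidates

Let $(u,m)$ and $(u',m')$ be candidates with $\Omega_u\cap\Omega_{u'}\ne\emptyset$. Primes refer to the second candidate. Suppose that the two means of a statistic differ by at least $x$, and that $V$ is at least $1/n$ plus the larger of its two variances. Then
$$x\log\big(1+x/(2V)\big)\le2\lambda.\tag{5.2}$$
For an interval $I$, let $\beta_I=\sum_{t\in I}[(u_t-f_t)^2+(u_t'-f_t')^2]$. By Cauchy–Schwarz,
$$\sum_{t\in I}\big(|u_t-f_t|+|u'_t-f'_t|\big)\le\sqrt{2|I|\beta_I}.\tag{5.3}$$

A *cell* is a nonempty intersection $J\cap J'$ with $J\in m$ and $J'\in m'$. A segment $J$ is *quiet* if $d_J<c_0\eta$. A cell is a *clash* if both its segments are quiet and their values lie on opposite sides of $1/2$.

**Lemma 5.2.** *There is an absolute constant $C_1\ge1$ such that the following holds with $\ell_0=C_1\log n/\log(1/\eta)$. Let $I=J\cap J'$ be a cell, $\Delta=|a_J-a'_{J'}|$ and $D=d_J\vee d'_{J'}$.*

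1. *If $I$ is not a clash, then $|I|\Delta^2\lesssim\psi(\beta_I+D)$.*
2. *If $I$ is a clash and $|I|>\ell_0$, then $|I|\lesssim\psi\beta_I$.*

*Proof.* A clash has $\Delta>1/2>4D$. In both parts we may thus assume that $|I|\Delta^2>2\psi\beta_I$. The right side of (5.3) is then at most $|I|\Delta\sqrt\eta\le|I|\Delta/2$. So (5.2) applies to $\sum_Iy_t$ with
$$x=|I|\Delta/2,\qquad V=|I|(D+\Delta\sqrt\eta)+1/n .$$

Suppose that $\Delta\le4D$. If $|I|D\le1$, then $|I|\Delta^2\le16D$. Otherwise $V\le4|I|D$, and (5.2) gives $|I|\Delta^2\lesssim\lambda D$.

Suppose that $\Delta>4D$. The two values then lie on opposite sides of $1/2$, with $D<1/4$ and $\Delta>1/2$. We have $V\le3|I|\sqrt{D\vee\eta}$, so (5.2) gives
$$|I|\le\frac{C_1\log n}{\log(1/(D\vee\eta))}$$
for an absolute $C_1$. If $D\ge c_0\eta$, this is $\lesssim\psi D$ by (5.1). Otherwise $I$ is a clash and $|I|\le\ell_0$. □

Call a clash *short* if its length is at most $\ell_0$. Let $Z(I)$ be the total length of the short clashes contained in $I$.

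Lemma 5.2 cannot simply be summed, since one segment with large $d_J$ may contain many segments with small $d'_{J'}$. The next lemma treats these together.

**Lemma 5.3.** *Let $J\in m$ with $D=d_J>0$. Let $I\subset J$ be a union of consecutive segments $J'\in m'$, each with $d'_{J'}\le D/8$. Then*
$$\sum_{t\in I}(f_t-f'_t)^2\lesssim\psi\Big(\beta_I+D+\sum_{J'\subset I}d'_{J'}\Big)+Z(I).$$

*Proof.* In case (A), let $k$ be the number of times $f'$ crosses $1/2$ in $I$. Every crossing borders a segment with value above $1/2$, and such a segment has $d'_{J'}\ge\delta\ge1/\psi$. In case (B), put $k=0$. In both cases
$$k\le2\psi\sum_{J'\subset I}d'_{J'}.\tag{5.4}$$
The rest of the proof is symmetric in the letters $0$ and $1$, so we assume that $a_J=D$.

Let $G=\{t\in I:f'_t>1/2\}$, $N=|G|$ and $\beta=\beta_I$. The sum to be bounded is at most $|I|D^2+N$. The interval $I$ contains at least $|I|/3-1$ pairs. At most $k$ of them have exactly one point in $G$, and at least $N/3-k-1$ of them lie in $G$.

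*Control of $|I|D^2$.* Suppose that $|I|D>C_2(1+k+\beta/D)$, where $C_2$ is a large absolute constant. Under $f$, a pair has sum $1$ with probability between $D$ and $2D$. Under $f'$ this probability is at most $D/4$, except for at most $k$ pairs. Passing from $f,f'$ to $u,u'$ changes the means of $S_I^{(1)}$ by a total of at most $|I|D\sqrt{2/C_2}$, by (5.3). Hence (5.2) applies with $x=|I|D/5$ and $V\lesssim|I|D$, and it gives $|I|D\lesssim\lambda$. Whether or not the supposition holds,
$$\mu:=|I|D^2+\beta\lesssim(\lambda+k)D+\beta.\tag{5.5}$$

*Control of $N$.* If $J$ is quiet, then $G$ is a union of clashes, and Lemma 5.2 gives $N\lesssim\psi\beta+Z(I)$.

Now let $D\ge c_0\eta$, and consider $S_I^{(2)}$. Under $u$, its mean and variance are at most $\frac12\sum_Iu_t^2\le\mu$. Under $u'$, the pairs disjoint from $G$ likewise contribute at most $\mu$ to the variance.

At most $N$ pairs meet $G$. Under $u'$, the expected number of their observations that differ from the integer nearest to $f'_t$ is at most
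$$\mu'=ND/4+\sqrt{2N\beta}.$$
Consequently
$$\operatorname{Var}_{u'}S_I^{(2)}\le\mu+\mu',\qquad\mathbb E_{u'}S_I^{(2)}\ge N/3-k-1-\mu'.$$

Suppose that $N>C_3(1+k+\lambda\sqrt D+\beta/D)$, where $C_3$ is a large absolute constant. By (5.5), $\mu\lesssim N\sqrt D/C_3$. Also $\sqrt{2N\beta}\le N\sqrt{2D/C_3}$, $ND/4\le N/8$ and $1/n\lesssim D$. So (5.2) applies with $x=N/6$ and $V\lesssim N\sqrt D$, and it gives $N\lesssim\lambda/\log(1/D)$. Since $\sqrt D\lesssim1/\log(1/D)$, whether or not the supposition holds,
$$N\lesssim1+k+\frac\lambda{\log(1/D)}+\frac\beta D\lesssim k+\psi(D+\beta),$$
where we used (5.1). Together with (5.4) and (5.5), this proves the lemma. □

**Proposition 5.4.** *With $Z$ the total length of all short clashes,*
$$\|u-u'\|^2\lesssim\psi\,\big(O(u,m)+O(u',m')\big)+Z .$$

*Proof.* It suffices to bound $\|f-f'\|^2$. Call $J'\in m'$ *subordinate* to $J\in m$ if $J'\subset J$, $d_J>0$ and $d'_{J'}\le d_J/8$. Apply Lemma 5.3 to each maximal run of segments subordinate to $J$. Every such run except the last is followed by a segment $J'\subset J$ with $d'_{J'}>d_J/8$. The terms $D$ of all runs therefore sum to at most $\sum d_J+8\sum d'_{J'}$. Do the same with the two candidates exchanged.

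Apply Lemma 5.2 to the remaining cells, bounding the contribution of a short clash by its length. If one of the two segments of a cell contains the other, then $D$ is at most $8$ times the value of $d$ on the inner segment, which occurs in no other cell. If neither contains the other, the cell lies at an end of both, and each segment occurs in at most two such cells. Again the terms $D$ sum to $\lesssim\sum d_J+\sum d'_{J'}$. □

#### 5.1.4 Short clashes

In case (A), quiet segments have values below $1/2$. There are no clashes, and we put $F=0$.

In case (B), let $J$ be a quiet segment of a candidate $(u,m)$, and let $\sigma_J$ be the integer nearest to $a_J$. Consider the intervals $I\subset J$ that are unions of blocks and have length at most $\ell_0$. Put $N_I=\#\{t\in I:y_t\ne\sigma_J\}$. We *flag* $I$ if one of the following holds:

1. $I=J$ and $N_I>\eta|I|$;
2. $I$ lies at an end of $J$ and $N_I\ge|I|/2$;
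3. $N_I\ge(1-\eta)|I|$.

Let $F(u,m,y)$ be the sum of the lengths of the flagged intervals, over all quiet $J$.

A short clash $I=J\cap J'$ satisfies $N_I+N'_I=|I|$. If one segment contains the other, then $I$ is flagged by rule 1 for the inner segment or by rule 3 for the outer one. Otherwise it is flagged by rule 2 for one of them. Hence, for every $y$,
$$Z\le F(u,m,y)+F(u',m',y).\tag{5.6}$$

**Lemma 5.5.** $\mathbb E_sF(s,m,y)\lesssim\psi\,O(s,m)$.

*Proof.* We are in case (B), where $\eta^w\le1/n$ and so $\ell_0\le C_1w$. Each position lies in at most $C_1^2$ of the intervals considered. Fix a quiet $J$. Write $d=d_J$, $p_I=\mathbb EN_I/|I|$ and $b_I=\sum_{t\in I}(s_t-a_J)^2$. Then $p_J=d$ and $|I|(p_I-d)^2\le b_I$.

By Markov's inequality, rule 1 contributes at most $\ell_0d/\eta=C_1\psi d$.

Since $|I|\ge3$, the event $N_I\ge|I|/2$ implies $N_I(N_I-1)\ge|I|^2/8$. Also $\mathbb EN_I(N_I-1)\le|I|^2p_I^2$. Therefore
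$$P(N_I\ge|I|/2)\le8p_I^2.\tag{5.7}$$
Rule 2 concerns at most $2C_1$ intervals, so it contributes $\lesssim\ell_0d^2+b_J$.

For rule 3, the intervals with $p_I>2d$ contribute $\lesssim\sum_Ib_I\lesssim b_J$, by (5.7). Suppose that $p_I\le2d<\eta/16$. Put $\ell=|I|$ and $j=\lceil(1-\eta)\ell\rceil$, so that $j-1\ge\ell/2$. A union bound, Maclaurin's inequality and $\eta^{-\eta}\le2$ give
$$P(N_I\ge j)\le\binom\ell jp_I^{\,j}\le2^\ell\,(2d)\,16^{-\ell/2}\,\eta^{(1-\eta)\ell-1}\le2d\,\eta^{\ell-1}\le\frac{2d}{n\eta}.$$
These intervals have total length at most $C_1^2n$, so they contribute $\lesssim d/\eta\le\psi d$. Summing over $J$ ends the proof. □

#### 5.1.5 The estimator

Among the candidates with $y\in\Omega_u$, choose one that minimizes
$$\psi\,O(u,m)+F(u,m,y),$$
and return its first component $\hat u$. The minimum is attained, because the feasible set is compact and the criterion is lower semicontinuous in $u$. If there is no feasible candidate, return $0$.

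Fix $m$. On $\Omega_s$ the candidate $(s,m)$ is feasible, so Proposition 5.4 and (5.6) give
$$\|\hat u-s\|^2\lesssim\psi\,O(s,m)+F(s,m,y).$$
Outside $\Omega_s$ the loss is at most $n$. Lemmas 5.1 and 5.5 now give $\mathbb E_s\|\hat u-s\|^2\lesssim\psi\,O(s,m)$. This completes the proof of Theorem 2.2. □

### 5.2 Upper bound in Theorem 2.4

We return to $r$ letters. In this section $n$ is large, and $C$ may depend on all the fixed parameters, but not on $n$, $s$, $m$ or $f$.

We select a partition by penalized likelihood in a reduced collection, and estimate its values on held-out positions. Holding out a residue class is already done in [14, 1]. Rounding an interval at a precision adapted to its length is familiar from multiscale detection [2].

**Proposition 5.6.** *Fix $r$, $\delta\in(0,1/2)$, $\rho_0>0$ and $\varepsilon>0$. For large $n$ there is a data-driven partition $\hat m$ with the following property. Let $s\ge\rho_0$. Let $f$ take on each segment $J$ of a partition $m$ a probability vector $q_J$ with $\rho_0\le q_J\le1-\delta$. Put $B=\|s-f\|^2$. Then*
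$$\mathbb E|\hat m|\le C(|m|+B),\tag{5.8}$$
$$\mathbb E\|f-\Pi_{\hat m}f\|^2\le\Big(\chi(\delta)\sum_{J\in m}v(q_J)+\varepsilon|m|\Big)\log n+CB.\tag{5.9}$$

*Proof.* Fix a large integer $H$, and put $\alpha=1/H$ and $b=\lceil n^\alpha\rceil$. Identify a partition with its set of cuts in $\{0,\dots,n\}$, including $0$ and $n$. Join two integers if their distance is $ab^e$ for integers $1\le a<b$ and $0\le e\le H$. A partition is *admissible* if each cut is joined to $0$ or $n$ by a path of cuts.

Identify $0$ with $n$ and encode a spanning tree by its shape and its edges. This shows that at most $(Cb)^N$ admissible partitions have $N$ segments. Expanding the cuts of $m$ in base $b$ gives an admissible refinement $m^\circ$ with $|m^\circ|\le(H+1)|m|$.

Let $\hat m$ maximize, over admissible $m'$,
$$\sum_t\log\hat s_{m'}(t,Y_t)-(1+\alpha)|m'|\log b .$$

*Step 1: the number of segments.* We use an exponential moment argument in the manner of Barron and Cover [5]. Put $\vartheta=(1+\alpha/2)/(1+\alpha)<1$.

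On an interval of length $N$, let $P$ be the law of the word observed. Let $Q(y)$ be the maximal likelihood of the word $y$ among i.i.d. laws. The total mass of $Q$ is at most $(N+1)^r$. Let $\mathcal T$ be the set of words whose letter counts are all within $A\sqrt{N\log n}$ of their means. Hölder's inequality gives
$$\sum_yP(y)^{1-\vartheta}Q(y)^\vartheta\le Q(\mathcal T)^\vartheta+P(\mathcal T^c)^{1-\vartheta}(N+1)^r .$$
By Hoeffding's inequality, the last term is at most $1$ for a large constant $A$.

We claim that $Q(\mathcal T)\le(\log n)^C$. This is clear if $N\le\log^2n$. Otherwise all counts in $\mathcal T$ are at least $N\rho_0/2$. By Stirling's formula each vector of counts then has $Q$-mass at most $CN^{-(r-1)/2}$, and there are at most $C(N\log n)^{(r-1)/2}$ such vectors.

Let $U(m')=\sum_t\log[\hat s_{m'}(t,Y_t)/s(t,Y_t)]$. By independence, $\mathbb Ee^{\vartheta U(m')}\le(\log n)^{C|m'|}$. Jensen's inequality gives, for large $n$,
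$$\mathbb E\big[\vartheta U(\hat m)-(1+\alpha/4)|\hat m|\log b\big]\le\log\sum_{N\ge1}\big(C(\log n)^Cb^{-\alpha/4}\big)^N\le0 .$$
Compare $\hat m$ with $m^\circ$. The likelihood of $\hat s_{m^\circ}$ is at least that of $f$, and $\sum_t\mathrm{KL}(s_t,f_t)\le B/\rho_0$. We obtain
$$\frac\alpha4\,\mathbb E|\hat m|\log b\le\frac B{\rho_0}+2|m^\circ|\log b,$$
which proves (5.8).

*Step 2: refining a selected segment.* Only the segments $K\in\hat m$ that meet $j\ge2$ segments of $m$ contribute to (5.9). Fix one, with endpoints $\tau_0,\tau_j$, and let $\tau_1<\dots<\tau_{j-1}$ be the cuts of $m$ inside it. Let $\ell_i=\tau_i-\tau_{i-1}$, and let $q_i$ be the value of $f$ on $(\tau_{i-1},\tau_i]$. Let $q$ be the empirical law on $K$. The contribution of $K$ is at most
$$E_K=\sum_i\ell_i|q_i-q|^2 .$$

Put $h_i=\lfloor\log_b\ell_i\rfloor$, and let $i^*$ maximize $h_i$. Starting from $\tau'_0=\tau_0$, construct $\tau'_i$ for $1\le i<i^*$ as follows. Expand $\tau_i-\tau'_{i-1}<b^{h_i+2}$ in base $b$. Add its terms to $\tau'_{i-1}$ one at a time, from the highest rank down to rank $(h_i\wedge h_{i+1}-1)_+$. Place a cut at each point reached, and call the last one $\tau'_i$. This uses at most $3+(h_i-h_{i+1})_+$ cuts, and
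$$|\tau'_i-\tau_i|\le(\ell_i\wedge\ell_{i+1})/b.\tag{5.10}$$
Construct $\tau'_{j-1},\dots,\tau'_{i^*}$ symmetrically, starting from $\tau'_j=\tau_j$. The resulting refinement of $\hat m$ is admissible.

To the right of $i^*$, each upcrossing of a level by the sequence $(h_i)$ is preceded by its own downcrossing. The number $N_K$ of new cuts therefore satisfies
$$N_K\le3j+\sum_{h=1}^H|\mathcal D_K(h)|,\qquad\mathcal D_K(h)=\{i\le j-2:\ \ell_i\ge b^h>\ell_{i+1}\}.\tag{5.11}$$

*Step 3: using optimality.* Let $\ell'_i$ be the length of $(\tau'_{i-1},\tau'_i]$ and $p_i$ its empirical law. The refinement increases the log-likelihood by at least $\sum\ell'_i\mathrm{KL}(p_i,q)$. Optimality of $\hat m$ and Lemma 3.1 give
$$\sum_i\ell'_i|p_i-q|^2\le(1+\alpha)\,\kappa_qN_K\log b .$$

For a cut $\tau$ of $m$, let $W_\tau$ be the maximum of $|\sum_{t\in I}(X_t-s_t)|^2/|I|$ over the intervals $I$ with endpoint $\tau$. Hoeffding's maximal inequality, applied to each coordinate and each dyadic range of lengths, gives $\mathbb EW_\tau\le C\log\log n$. Put
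$$\mathcal R_K=\sum_{t\in K}|s_t-f_t|^2+\sum_{i=1}^{j-1}W_{\tau_i}.$$
Decompose $X-q_i=(X-s)+(s-f)+(f-q_i)$. Both $\tau'_{i-1}$ and $\tau'_i$ lie within $2\ell_i$ of a cut $\tau_{i-1}$ or $\tau_i$ interior to $K$. Using (5.10) for the third term of the decomposition, we get
$$\sum_i\ell'_i|p_i-q_i|^2\le C\mathcal R_K+12E_K/b .$$
Since $\ell'_i\ge(1-2/b)\ell_i$, the triangle inequality yields, for large $n$,
$$E_K\le(1+\alpha)^3\kappa_qN_K\log b+C\mathcal R_K.\tag{5.12}$$

*Step 4: summation.* By uniform continuity, there is $\gamma>0$ such that $|p-q|\le\gamma$ implies $\kappa_q\le\kappa_p+\alpha$. At most $E_K/(b\gamma^2)$ indices $i$ have both $\ell_i\ge b$ and $|q_i-q|>\gamma$. Their contribution to (5.12) through the sets $\mathcal D_K(h)$ is $o(1)E_K$, and we move it to the left side. For every other $i\in\mathcal D_K(h)$, Lemma 3.1 gives
$$\kappa_q\le\alpha+\chi(\delta)\big(v(q_i)+v(q_{i+1})\big).$$

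If $i\le j-2$, then $(\tau_i,\tau_{i+1}]$ is a whole segment of $m$. So each $i\in\mathcal D_K(h)$ determines two consecutive segments of $m$, the first of length at least $b^h$ and the second of length less than $b^h$. For fixed $h$ these pairs are disjoint, even as $K$ varies. The values of $j$ sum to at most $2|m|$. Hence
$$\sum_KE_K\le(1+\alpha)^4\Big[6|m|+H\Big(\alpha|m|+\chi(\delta)\sum_Jv(q_J)\Big)\Big]\log b+C\sum_K\mathcal R_K .$$
Finally $H\log b\sim\log n$ and $\mathbb E\sum_K\mathcal R_K\le B+C|m|\log\log n$. Taking $H$ large enough proves (5.9). □

*End of the proof of Theorem 2.4.* Let $1/\varepsilon\ge2$ be an integer, and hold out the set $G$ of positions divisible by $1/\varepsilon$. Replace each other letter, independently with probability $\varepsilon$, by a uniform letter. Apply Proposition 5.6 to this shorter sequence, with $\rho_0=\varepsilon/r$.

Extend $\hat m$ to $\{1,\dots,n\}$ by attaching each held-out position to its predecessor. On $K\in\hat m$, let $\hat s$ equal the empirical law $\hat s_K$ of the letters in $K\cap G$, or the uniform law if there are none. Averaging over the auxiliary randomness can only decrease the risk.

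Fix $s\in\mathcal P_\delta$ and a partition $m$. Put $f=\Pi_ms$, $B=\|s-f\|^2$ and $V=\sum_Jv(\bar s_J)\ge\delta|m|$. Proposition 5.6 applies to the restriction of $(1-\varepsilon)f+\varepsilon/r$, and this mixing increases $v$ by at most $2\varepsilon$.

The common refinement of $m$ and $\hat m$ has at most $|m|+|\hat m|$ segments. Each of them satisfies $|I|\le|I\setminus G|/(1-\varepsilon)+2$. By (5.8) and (5.9),
$$\mathbb E\|f-\Pi_{\hat m}f\|^2\le\frac{\chi(\delta)(V+2\varepsilon|m|)+\varepsilon|m|}{(1-\varepsilon)^3}\log n+C(|m|+B).\tag{5.13}$$

Let $\bar f_K$ be the mean of $f$ on $K$. It remains to bound $\sum_K|K||\hat s_K-\bar f_K|^2$. A segment of length less than $2/\varepsilon$ contributes at most $4/\varepsilon$. For a longer one, $|K\cap G|\ge\varepsilon|K|/2$. Split $\hat s_K-\bar f_K$ into the means over $K\cap G$ of $X-s$, $s-f$ and $f-\bar f_K$, and multiply their squared norms by $|K|$.

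- The first term has conditional expectation at most $2/\varepsilon$, since $\hat m$ is independent of the held-out letters.
- The second is at most $(2/\varepsilon)\sum_{t\in K}|s_t-f_t|^2$.
- Suppose that $K$ meets $j$ segments of $m$. Every interval $I$ satisfies $\big||I\cap G|-\varepsilon|I|\big|\le1$, so the third mean has norm at most $\sqrt2\min(1,2j/(\varepsilon|K|))$. The third term is at most $4j/\varepsilon$.

The sum therefore has expectation at most $C(|m|+B)$. By Pythagoras' theorem, (5.13) also bounds $\mathbb E\|f-\hat s\|^2$, with a larger $C$.

Finally, $\|s-\hat s\|^2\le(1+\varepsilon)\|f-\hat s\|^2+(1+1/\varepsilon)B$, and $R(s,\hat s_m)\ge V+B/2$ by (2.1). It follows that
$$\limsup_n\frac{\Lambda_1(\mathcal P_\delta)}{\log n}\le\frac{1+\varepsilon}{(1-\varepsilon)^3}\Big[\chi(\delta)\Big(1+\frac{2\varepsilon}\delta\Big)+\frac\varepsilon\delta\Big].$$
Let $\varepsilon\to0$. □

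## 6 Conclusion

For a fixed alphabet, in the range of Theorem 2.3, inequality (1.1) is sharp for least squares with a deterministic penalty. In the range of Theorem 2.2, its logarithm is necessary for every estimator, while its dependence on $\rho$ can be removed once the blocks have length $\log n$. The estimators of Section 5 serve to establish these limits. They are not of the form $\hat s_{\hat m}$, and we make no claim about their computational cost.
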